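# How Much Is a Newton Step Worth in High Dimensions? Sharp Rates for Sparse Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast Newton-type thresholding methods can converge for sparse linear regression with a Gaussian design whose unknown covariance has condition number at most $\kappa$. These methods receive the Gram matrix of the samples, so exact and sub-sampled Newton systems cost them nothing. They may read $\sqrt d$ columns of the design, and they inspect one $d$-dimensional direction per step. Let the sample size be $N=d^\alpha$ and the sparsity $s^*=d^\gamma$, with $0<\gamma<\alpha<1$ and $\gamma<1/2$. For fixed $\kappa$ and $T$, as $d\to\infty$, we prove that the worst-case relative error after $T$ steps is at least $(1-o(1))q^{pT}$, where
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad p=\Big\lfloor\frac{1-\gamma}{1-\alpha}\Big\rfloor .$$
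Unless the last ratio is an integer, a Neumann-type series of length $p$ attains $2q^{pT}$, plus a vanishing noise term. In this sense a Newton step is worth exactly $p$ accelerated gradient steps. In particular, the condition-number-free rate stated by Chen and Gu for fast Newton hard thresholding pursuit is false, and no method in this class achieves it.

## KEYWORDS

Sparsity Constrained Optimization; Newton's Method; Hard Thresholding; Lower Bounds

## 1 INTRODUCTION

When features outnumber samples, regression usually relies on sparsity. Given $\mathbf X\in\mathbb R^{N\times d}$ and $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, with $\boldsymbol\beta^*$ having at most $s^*$ nonzero entries, a standard approach is to solve
$$\min_{\boldsymbol\beta}F(\boldsymbol\beta)=\frac1{2N}\|\mathbf X\boldsymbol\beta-\mathbf y\|^2\quad\text{subject to}\quad\|\boldsymbol\beta\|_0\le s. \tag{1.1}$$
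Gradient-based thresholding slows down when the features are correlated. For $N\ge d$, Newton's method removes this effect entirely. It is natural to ask how much of that advantage survives when $N\ll d$.

Chen and Gu [5] proposed fast Newton hard thresholding pursuit (FNHTP), which approximates the Newton direction by a stochastic Neumann series and then thresholds. Their Theorem 5.5 states a contraction factor that falls below an absolute constant, for any condition number, once enough Hessians are sampled.

In this paper, we find the best rate available to any method of this kind on Gaussian designs, under the scaling in the abstract. We allow unlimited work on the Newton system and count only the directions that are inspected, which for FNHTP is the number of thresholding steps. The optimal contraction per step is $q^p$, and $p$ grows with the sample size in jumps (Table 1).

| Sample size | Optimal relative error after $T$ steps |
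|---|---|
| $s^*\ll N\ll(s^*d)^{1/2}$ | $q^{T}$, attained by gradients alone |
| $(s^*d)^{1/2}\ll N\ll(s^*d^2)^{1/3}$ | $q^{2T}$ |
| $(s^*d^{p-1})^{1/p}\ll N\ll(s^*d^p)^{1/(p+1)}$ | $q^{pT}$ |

**Table 1:** Noiseless error, within a factor of 2, for fixed $T$ and $s^*=d^\gamma$ with $0<\gamma<1/2$. Here $\ll$ means smaller by a power of $d$.

Section 2 discusses earlier work, and Section 3 defines the class of methods. Section 4 gives the optimal algorithm. Sections 5 and 6 state the results and their implications, Section 7 proves them, and Section 8 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf P_{\mathcal N}$ for the projection onto a subspace $\mathcal N$. The matrix $\mathbf X_S$ consists of the columns in $S$, and $\mathbf v_S$ is $\mathbf v$ with the entries outside $S$ set to zero. The set $\mathrm{supp}(\mathbf v,s)$ indexes the $s$ entries of largest magnitude. The Chebyshev polynomial of degree $k$ is $\mathcal T_k$.

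## 2 RELATED WORK

**First-order Methods:** Hard thresholding converges linearly under sparse eigenvalue conditions [7, 10], and accelerated proximal methods depend essentially on the square root of the restricted condition number [14]. Lin, Mirrokni and Woodruff [13] prove conditional hardness for the output sparsity, a different resource from ours.

**Second-order Methods:** FNHTP uses the inverse Hessian estimator of Agarwal, Bullins and Hazan [1]. Meng and Zhao [15] threshold a regularized Newton step. Other methods solve the Newton system on a selected support [7, 19]. The quadratic rate in [19] is local and does not conflict with our bound.

**Lower Bounds:** Our instance hides the classical tridiagonal quadratic [16] inside a covariance matrix. The matrix–vector lower bounds in [3, 6] concern dense problems, which one exact Newton step solves. Arjevani and Shamir [2] treat finite sums with limited access to component Hessians. Celentano, Montanari and Wu [4] treat first-order methods on isotropic designs with $N$ proportional to $d$. Garber [8] counts sparse projections in composite convex problems, with free first-order calls between them. We know of no earlier bound for (1.1) that makes the whole Newton system free.

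**Estimation with Unknown Covariance:** The closest antecedent of our thresholds is Kong and Valiant [12]. They estimate moments $\boldsymbol\beta^\top\boldsymbol\Sigma^k\boldsymbol\beta$ from about $d^{1-1/k}$ samples and combine them by polynomial approximation. Our algorithm applies this idea to vectors, together with Chebyshev preconditioning [11]. Verzelen and Gassiat [18] prove a related impossibility result for estimating the signal-to-noise ratio. Both papers estimate a scalar. Our main contribution is the matching lower bound for adaptive algorithms.

## 3 NEWTON-TYPE METHODS AND ILLUSTRATIVE EXAMPLES

**Definition 3.1.** A *Newton-type method with $T$ steps* receives $\mathbf y$ and $\mathbf K=\mathbf X\mathbf X^\top$. It may be randomized and has unlimited computation. Adaptively and in any order, it may

- take $T$ *steps*, in each of which it chooses $\mathbf u\in\mathbb R^N$ and observes $\mathbf X^\top\mathbf u$;
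- read up to $\sqrt d$ columns of $\mathbf X$.

It then returns any $\widehat{\boldsymbol\beta}\in\mathbb R^d$.

**Example 3.2 (FNHTP).** A mini-batch Hessian has the form $\mathbf X^\top\mathbf D\mathbf X$ with $\mathbf D$ diagonal, and it maps $\mathbf X^\top\mathbf u$ to $\mathbf X^\top(\mathbf D\mathbf K\mathbf u)$. The gradient is $\mathbf X^\top(\mathbf X\boldsymbol\beta-\mathbf y)/N$. Both inner loops of FNHTP can therefore be run on coefficient vectors in $\mathbb R^N$. Whatever their lengths $K_1,K_2$, one iteration uses one step and $s$ columns.

**Example 3.3 (Exact and Restricted Newton Steps).** The direction $(\mathbf X^\top\mathbf X+\lambda\mathbf I)^{-1}\mathbf X^\top\mathbf e=\mathbf X^\top(\mathbf K+\lambda\mathbf I)^{-1}\mathbf e$ takes one step. So does any other function of the Hessian applied to the gradient. Least squares on columns already read, line search and momentum need no further steps.

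The count $T$ measures iterations rather than running time. A method that thresholds after every mini-batch spends a step each time.

## 4 THE PROPOSED ALGORITHM

Form $p$ disjoint mini-batches $(\mathbf X^{(i)},\mathbf y^{(i)})$ of size $b=\lfloor N/p\rfloor$, and let $f_i(\boldsymbol\beta)=\|\mathbf X^{(i)}\boldsymbol\beta-\mathbf y^{(i)}\|^2/(2b)$. Put $\varepsilon_p=1/\mathcal T_p\big(\frac{\kappa+1}{\kappa-1}\big)$. Let $\lambda_1,\dots,\lambda_p$ be the Chebyshev nodes of $[1/\kappa,1]$, and let $\mu_1,\dots,\mu_T$ be those of $[1-\varepsilon_p,1+\varepsilon_p]$.

**Algorithm 1** Chebyshev–Neumann Thresholding

1. **Input:** $p,T$ and an integer $L\ge2$. Set $\boldsymbol\beta^{(0)}=\mathbf 0$ and $D_0=\emptyset$.
2. For $t=1,\dots,T$:
   - Set $\mathbf h_0=\mathbf 0$. For $i=1,\dots,p$, set
   $$\mathbf h_i=\mathbf h_{i-1}+\lambda_i^{-1}\big(\nabla f_i(\boldsymbol\beta^{(t-1)})-\nabla^2f_i\cdot\mathbf h_{i-1}\big).$$
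   - Set $s_t=L^{T+1-t}s^*$ and $D_t=D_{t-1}\cup\mathrm{supp}(\mathbf h_p,s_t)$.
   - Set $\boldsymbol\beta^{(t)}=\boldsymbol\beta^{(t-1)}-\mu_t^{-1}(\mathbf h_p)_{D_t}$.
3. **Return** $\boldsymbol\beta^{(T)}$.

The inner loop modifies recursion (4.2) of [5]. It uses mini-batch gradients and Chebyshev weights, never repeats a sample, and stops after $p$ terms. Each iteration costs $O(Nd)$. As in Example 3.2, the algorithm uses $T$ steps and at most $2L^Ts^*$ columns.

## 5 MAIN THEORY

**Assumption 5.1.** The rows of $\mathbf X$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, where $\kappa^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf I$ and $\boldsymbol\Sigma$ is unknown. We have $\|\boldsymbol\beta^*\|_0\le s^*$, and $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma\ge0$.

**Assumption 5.2.** We have $N=\lfloor d^\alpha\rfloor$ and $s^*=\lfloor d^\gamma\rfloor$, where $0<\gamma<\alpha<1$ and $\gamma<1/2$. The numbers $\alpha$, $\gamma$, $\kappa>1$ and $T\ge1$ are fixed as $d\to\infty$.

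Throughout, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $p=\lfloor(1-\gamma)/(1-\alpha)\rfloor\ge1$.

**Theorem 5.3.** *Suppose Assumption 5.2 holds, and fix $\eta\in(0,1)$. There is a distribution over pairs $(\boldsymbol\Sigma,\boldsymbol\beta^*)$ satisfying Assumption 5.1, with $\boldsymbol\beta^*\neq\mathbf 0$, under which every Newton-type method with $T$ steps has*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge(1-\eta)\,q^{pT}\|\boldsymbol\beta^*\|$$
*with probability $1-o(1)$. The $o(1)$ term is uniform over methods and over $\sigma\ge0$.*

**Theorem 5.4.** *Suppose Assumptions 5.1 and 5.2 hold and $(1-\gamma)/(1-\alpha)$ is not an integer. There are $L$ and $C$, depending only on $\kappa,p,T$, such that with probability $1-o(1)$, uniformly in $(\boldsymbol\Sigma,\boldsymbol\beta^*,\sigma)$, Algorithm 1 satisfies*
$$\|\boldsymbol\beta^{(T)}-\boldsymbol\beta^*\|\le\underbrace{2q^{pT}\|\boldsymbol\beta^*\|}_{\text{Optimization Error}}+\underbrace{C\sigma\omega}_{\text{Statistical Error}},\qquad\omega=\sqrt{\frac{s^*\log d}{N}}\Big(\frac dN\Big)^{(p-1)/2}\to0 .$$

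**Remark 5.5.** The optimization errors match within a factor of 2 for every fixed $T$. The statistical term has the usual minimax order when $p=1$. For $p>1$ it is larger, and we do not claim that it is optimal.

## 6 IMPLICATIONS FOR SPECIFIC METHODS

### 6.1 Fast Newton Hard Thresholding Pursuit

**Corollary 6.1.** *Theorem 5.3 applies to FNHTP started at zero, for all $K_1,K_2$, all mini-batch sizes and all $s\le\sqrt d/T$. Consequently, Theorem 5.5 of [5] is false as stated.*

*Proof.* The first claim follows from Example 3.2. For the second, take $\alpha=1/2$, $\gamma=1/4$, $\kappa=9$, $\sigma=0$, $T=1$ and $s=s^*$, so that $q^p=1/2$. Take $N$ even, use two equal mini-batches, and divide the data by $\sqrt2$.

With probability $1-o(1)$, the sparse eigenvalues of order $3s^*$ of both components lie in $[1/20,1]$. The Hessian is constant and $\nabla F(\boldsymbol\beta^*)=\mathbf 0$. Thus Assumptions 5.2–5.4 of [5] hold, and the quadratic and statistical terms in its bound vanish. For large $K_1,K_2$, that bound gives relative error below $1/8$ with probability $1-2/d$. Theorem 5.3 gives relative error at least $0.4$ with probability $1-o(1)$. ∎

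### 6.2 General Newton-type Methods

If $\alpha<(1+\gamma)/2$, then $p=1$ and Algorithm 1 uses only gradients. In this range, second-order information does not improve the worst-case rate at all. A rate independent of $\kappa$ requires a sample size exponent close to 1.

**Corollary 6.2.** *Under Assumptions 5.1 and 5.2 with $\sigma=0$, fix $\psi\in(0,1)$ and $C_0$. Suppose that for every $T$, some Newton-type method with $T$ steps guarantees relative error at most $C_0\psi^T$ with probability $1/2$ for all large $d$. Then*
$$\alpha\ge1-\frac{2}{(\sqrt\kappa-1)\log(1/\psi)} .$$

*Proof.* Theorem 5.3 forces $q^p\le\psi$. Now use $p\le1/(1-\alpha)$ and $\log(1/q)\le2/(\sqrt\kappa-1)$. ∎

## 7 PROOF OF THE MAIN THEORY

Throughout, $d$ is large, and constants may depend on the fixed parameters. We use the standard singular value bounds for Gaussian matrices, concentration on the sphere, and the Bernstein and Hanson–Wright inequalities [17].

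The hard signal is a chain of sparse levels. We show that a direction computed from $\mathbf K$ reaches only $p$ levels beyond those already known, and that the supports of later levels cannot be located.

### 7.1 The Hard Instance

A method can add noise to $\mathbf y$ itself, and we can condition on its random choices. It therefore suffices to treat $\sigma=0$ and deterministic methods. We may also assume that the step vectors $\mathbf u_1,\dots,\mathbf u_T$ are orthonormal. Put $\tau=\sqrt{N/d}$.

Fix $r>pT$ with $q^{2(r-pT)}\le\eta$, and let $n=\lfloor s^*/r\rfloor$. Take disjoint sets $R_1,\dots,R_r\subset[d]$ of size $\lfloor d/r\rfloor$. Independently for each *level* $l$, let $S_l$ be a uniform $n$-subset of $R_l$, and let $\mathbf w_l$ be a uniform unit vector supported on $S_l$. Write $\boldsymbol\Omega=[\mathbf w_1,\dots,\mathbf w_r]$.

Define $\mathbf B\in\mathbb R^{r\times r}$ by $\mathbf B\mathbf e_l=(\mathbf e_l-q\mathbf e_{l+1})/(1+q)$, with $\mathbf e_{r+1}=\mathbf 0$. Its singular values lie in $[\frac{1-q}{1+q},1]=[\kappa^{-1/2},1]$, and $\mathbf J=\mathbf B\mathbf B^\top$ is tridiagonal. With independent standard Gaussian matrices $\mathbf G=[\mathbf g_1,\dots,\mathbf g_r]\in\mathbb R^{N\times r}$ and $\widetilde{\mathbf X}\in\mathbb R^{N\times d}$, set
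$$\mathbf X=\mathbf G\mathbf B\boldsymbol\Omega^\top+\widetilde{\mathbf X}(\mathbf I-\boldsymbol\Omega\boldsymbol\Omega^\top),\qquad\boldsymbol\beta^*=\sum_{l=1}^rq^{l-1}\mathbf w_l .$$
Given $\boldsymbol\Omega$, Assumption 5.1 holds. The sum defining $\mathbf X\boldsymbol\beta^*$ telescopes, so $\mathbf y=\mathbf g_1/(1+q)$.

We give the method extra information. At step $t$ it learns $\mathbf u_t^\top\mathbf G$ and then $\mathbf X^\top\mathbf u_t$. Next, each level $l$ with $(t-1)p<l\le tp$ is *opened*, which reveals $\mathbf w_l$, $\mathbf g_{l+1}$ and $\mathbf X_{S_l}$. At the end, we make the method request the columns in $\mathrm{supp}(\widehat{\boldsymbol\beta},\lfloor\sqrt d\rfloor)$. A request for a column in an unopened $S_l$ is a *hit*, and it ends the interaction unanswered.

At any moment before a hit, the *view* is everything revealed so far, and a quantity is *known* if the view determines it. Let $I$ index the unrevealed columns, so $|I^c|\le3\sqrt d$. Let $\mathcal N$ be the space of vectors supported on $I$ and orthogonal to every $\mathbf w_l$, and let $d'=\dim\mathcal N$. After $t$ steps, define
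$$\mathbf U=[\mathbf u_1,\dots,\mathbf u_t],\quad\mathbf Z=\mathbf U^\top\mathbf X_I,\quad\mathbf z_l=\mathbf U^\top\mathbf G\mathbf B\mathbf e_l,\quad\mathbf Y=\mathbf U^\top\mathbf X\mathbf P_{\mathcal N},$$
$$\mathbf W=\mathbf X\mathbf P_{\mathcal N}\mathbf X^\top,\qquad\mathbf K'=\mathbf W+\mathbf G\mathbf J\mathbf G^\top .$$
Let $\mathcal N_0,\mathbf W_0$ be the initial values of $\mathcal N,\mathbf W$, and put $\mathbf E=\mathbf X(\mathbf P_{\mathcal N_0}-\mathbf P_{\mathcal N})$. The projection in $\mathbf E$ is onto a known subspace of $\mathbb R^{I^c}$. Hence $\mathbf K'=\mathbf K-\mathbf E\mathbf E^\top$ is known, as are $\mathbf Z$, $\mathbf z_l$ and $\mathbf U^\top\mathbf W\mathbf U$.

### 7.2 The Conditional Distribution

**Lemma 7.1.** *Before a hit, the following hold conditionally on the view.*

*(a) The unopened $\mathbf w_l$ and the matrix $\mathbf G$ are mutually independent. Each such $\mathbf w_l$ has its prior law conditioned on $S_l\subset I$ and $\mathbf Z\mathbf w_l=\mathbf z_l$. In particular, for $n$-subsets $S\subset R_l\cap I$, the probability that $S_l=S$ is proportional to*
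$$\phi_l(S)=\det(\mathbf Z_S\mathbf Z_S^\top)^{-1/2}\big(1-\mathbf z_l^\top(\mathbf Z_S\mathbf Z_S^\top)^{-1}\mathbf z_l\big)_+^{(n-t-2)/2},\tag{7.1}$$
*where $\phi_l\equiv1$ if $t=0$.*

*(b) On the affine space fixed by its revealed columns and by $\mathbf U^\top\mathbf G$, the matrix $\mathbf G$ has density proportional to*
$$e^{-\|\mathbf G\|_F^2/2}\,\det(\mathbf W)^{(d'-N-1)/2}\,e^{-\mathrm{tr}\,\mathbf W/2}\,\mathbb 1(\mathbf W\succ0),\qquad\mathbf W=\mathbf K'-\mathbf G\mathbf J\mathbf G^\top.\tag{7.2}$$

*(c) Given also $\boldsymbol\Omega$ and $\mathbf G$, the law of $\mathbf X\mathbf P_{\mathcal N}$ is invariant under the orthogonal maps of $\mathcal N$ that fix the rows of $\mathbf Y$.*

*Proof.* Up to a constant, (7.1) is the density at $\mathbf z_l$ of $\mathbf Z_S$ applied to a uniform unit vector. So the last sentence of (a) follows from the preceding one.

Initially, $\mathbf W_0$ is Wishart with $d-r$ degrees of freedom and is independent of $(\boldsymbol\Omega,\mathbf G)$. This gives (a) and (b), and Gaussian rotation invariance gives (c). Revealing $\mathbf X^\top\mathbf u$ or $\mathbf X\mathbf v$ preserves invariance under the maps that fix the new vector, so (c) persists. We check (a) and (b) for each operation.

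*A step with vector $\mathbf u$.* Revealing $\mathbf u^\top\mathbf G$ restricts (7.2) to a smaller affine space. By (c),
$$\mathbf P_{\mathcal N}\mathbf X^\top\mathbf u=\mathbf Y^\top\mathbf c+\varrho\boldsymbol\theta,\quad\mathbf c=(\mathbf U^\top\mathbf W\mathbf U)^{-1}\mathbf U^\top\mathbf W\mathbf u,\quad\varrho^2=\mathbf u^\top\mathbf W\mathbf u-\mathbf c^\top\mathbf U^\top\mathbf W\mathbf u,\tag{7.3}$$
where $\boldsymbol\theta$ is uniform on the unit sphere of $\mathcal N\cap\ker\mathbf Y$. Both $\mathbf c$ and $\varrho$ are known, so the answer $\mathbf a=\mathbf X_I^\top\mathbf u$ carries no further information about $\mathbf G$.

The values of $\mathbf Z\mathbf a$ and $\|\mathbf a\|$ are known in advance, because $\mathbf X_I\mathbf X_I^\top$ is known. Let $\nu$ be the uniform law on the sphere they define, and let $\pi$ be the current law of the unopened $\mathbf w_l$. By (7.3), given these vectors, $\mathbf a$ has law $\nu$ conditioned on
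$$\langle\mathbf a,\mathbf w_l\rangle=\mathbf u^\top\mathbf G\mathbf B\mathbf e_l\quad\text{for all unopened }l.\tag{7.4}$$
Under $\nu$, the joint density of the left sides depends only on the Gram matrix of the $\mathbf w_l$ and the rows of $\mathbf Z$. This Gram matrix is constant on the support of $\pi$. The joint law is therefore $\pi\otimes\nu$ conditioned on (7.4). Given $\mathbf a$, this is $\pi$ with one more linear constraint on each factor, which proves (a).

*Reading a column $j\in I$.* The absence of a hit conditions each $S_l$ to avoid $j$. It remains to reveal $\mathbf x=\mathbf X\mathbf v$ for the known unit vector $\mathbf v=\mathbf e_j\in\mathcal N$.

The vector $\mathbf U^\top\mathbf x$ and the number $\ell=\mathbf x^\top\mathbf U(\mathbf U^\top\mathbf W\mathbf U)^{-1}\mathbf U^\top\mathbf x$ are known. Let $\mathbf W_\perp$ be the Schur complement of $\mathbf U^\top\mathbf W\mathbf U$ in $\mathbf W$. By (c), the part of $\mathbf x$ orthogonal to $\mathbf U$ equals its mean plus $\sqrt{1-\ell}\,\mathbf W_\perp^{1/2}\boldsymbol\vartheta$. Here $\boldsymbol\vartheta$ consists of $N-t$ coordinates of a uniform unit vector in $\mathbb R^{d'-t}$, so its density is proportional to $(1-\|\boldsymbol\vartheta\|^2)^{(d'-N-2)/2}$. Moreover,
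$$(1-\ell)(1-\|\boldsymbol\vartheta\|^2)=1-\mathbf x^\top\mathbf W^{-1}\mathbf x=\frac{\det(\mathbf W-\mathbf x\mathbf x^\top)}{\det\mathbf W}.$$
Up to known factors, the likelihood of $\mathbf x$ is thus
$$\det(\mathbf W-\mathbf x\mathbf x^\top)^{(d'-N-2)/2}\big/\det(\mathbf W)^{(d'-N-1)/2}$$
on $\mathbf W\succ\mathbf x\mathbf x^\top$. It does not involve the $\mathbf w_l$. Multiplying it by (7.2) gives (7.2) for the new $\mathbf W$ and $d'$.

*Opening level $l$.* By independence, revealing $\mathbf w_l$ affects no other factor. Revealing $\mathbf g_{l+1}$ restricts (7.2) and makes $\mathbf X\mathbf w_l$ known. Finally, apply the preceding calculation successively to an orthonormal basis of $\mathbb R^{S_l}\cap\mathbf w_l^\perp$. ∎

**Lemma 7.2.** *Put $\rho=\mathrm{tr}\,\mathbf K^{-1}$. With probability $1-O(d^{-3})$, at all moments before a hit,*
$$\|\mathbf G\|_F^2\le2rN,\qquad\|\mathbf A-d\mathbf I\|\le C\tau d\quad\text{for }\mathbf A\in\{\mathbf K,\mathbf K',\mathbf W\},\tag{7.5}$$
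$$\|\mathbf G^\top\mathbf W^{-1}\mathbf G-\rho\mathbf I\|\le N^{-1/2}.\tag{7.6}$$

*Proof.* Gaussian concentration bounds $\|\mathbf G\|_F$ and gives $\|\mathbf W_0-d\mathbf I\|\le C\sqrt{Nd}$. A union bound over sets of at most $3\sqrt d$ columns gives $\|\mathbf E\|^2\le C(N+\sqrt d\log d)\le C\tau d$. Since $\mathbf W=\mathbf W_0-\mathbf E\mathbf E^\top$, (7.5) follows.

As $\mathbf G$ is independent of $\mathbf W_0$, the Hanson–Wright inequality gives
$$\|\mathbf G^\top\mathbf W_0^{-1}\mathbf G-(\mathrm{tr}\,\mathbf W_0^{-1})\mathbf I\|=O(\sqrt{N\log d}/d).$$
Also $|\mathrm{tr}\,\mathbf W_0^{-1}-\rho|=O(1/d)$, because $\mathbf K-\mathbf W_0$ has rank $r$.

Given $(\boldsymbol\Omega,\mathbf G,\mathbf W_0)$, the vector $\mathbf P_{\mathcal N_0}\mathbf X^\top\mathbf W_0^{-1}\mathbf g_a$ has a uniform direction in $\mathcal N_0$ and squared length $O(N/d)$. All its entries are therefore $O(\sqrt{N\log d}/d)$. Hence $\|\mathbf E^\top\mathbf W_0^{-1}\mathbf G\|^2=O(Nd^{-3/2}\log d)$ for every possible $I$. The identity
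$$\mathbf W^{-1}-\mathbf W_0^{-1}=\mathbf W_0^{-1}\mathbf E(\mathbf I-\mathbf E^\top\mathbf W_0^{-1}\mathbf E)^{-1}\mathbf E^\top\mathbf W_0^{-1}$$
gives the same bound for $\|\mathbf G^\top(\mathbf W^{-1}-\mathbf W_0^{-1})\mathbf G\|$. All three errors are $o(N^{-1/2})$. ∎

### 7.3 One Step Reaches Only $p$ Levels

The next lemma is the core of the proof. It integrates by parts against a Wishart density, in the spirit of the Stein–Haff identity [9].

**Lemma 7.3.** *With probability $1-o(1)$, for every step $t$ taken before a hit and every $a\ge tp+1$,*
$$|\langle\mathbf u_t,\mathbf g_a\rangle|\le(1+\tau^p\sqrt N)\log d .$$

*Proof.* When $\mathbf u_t$ is chosen, the revealed columns of $\mathbf G$ are those with index at most $a_t=(t-1)p+1$. Call a random vector $\mathbf u$ *admissible at $t$* if

- it is determined by the view at that moment, and $\|\mathbf u\|\le1$;
- it vanishes unless step $t$ is reached and $\mathbf K,\mathbf K'$ satisfy their bounds in (7.5) at this and all earlier steps.

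Let $A_t(j)$ be the supremum of $(\mathbb E\langle\mathbf u,\mathbf g_a\rangle^2)^{1/2}$ over admissible $\mathbf u$ and $a\in[r]$ with $a\ge a_t+j$. For every integer $j$ we have $A_t(j)\le\sqrt N$. We claim that
$$A_t(j)\le C(1+\tau^j\sqrt N)\qquad\text{for }1\le j\le p.\tag{7.7}$$

Write (7.2) as $e^{-\Phi(\mathbf G)}$. Put $\mathbf Q=(d'-N-1)(\mathbf K')^{-1}$ and $\mathbf R=\mathbf G^\top\mathbf W^{-1}\mathbf G$. Since $\mathbf K'\mathbf W^{-1}\mathbf G=\mathbf G(\mathbf I+\mathbf J\mathbf R)$,
$$\begin{aligned}\nabla\Phi&=\mathbf G-\mathbf G\mathbf J+(d'-N-1)\mathbf W^{-1}\mathbf G\mathbf J\\&=\mathbf G+(\mathbf Q-\mathbf I)\mathbf G\mathbf J+\rho\,\mathbf Q\mathbf G\mathbf J^2+\mathbf Q\mathbf G\mathbf J(\mathbf R-\rho\mathbf I)\mathbf J.\end{aligned}\tag{7.8}$$
Both $\mathbf Q$ and $\rho$ are known. Wherever an admissible vector is nonzero, $\|\mathbf Q-\mathbf I\|\le C\tau$ and $\rho\le2\tau^2$.

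First let $\mathbf u$ be admissible and orthogonal to $\mathbf u_1,\dots,\mathbf u_{t-1}$. Fix $a\ge a_t+j$ and put $\zeta=\langle\mathbf u,\mathbf g_a\rangle$. Let $\chi\in[0,1]$ be a fixed smooth function of $\|\mathbf G\|_F^2/N$ that equals 1 up to $2r$ and 0 from $3r$ on. Where $\chi\mathbf u\ne\mathbf 0$, we have $\mathbf W\succeq(d/2)\mathbf I$.

The direction $\mathbf u\mathbf e_a^\top$ is tangent to the affine space in Lemma 7.1(b). Let $\partial$ denote the derivative along it. Integrating by parts conditionally on the view gives
$$\mathbb E\big[\chi\zeta\,\mathbf u^\top(\nabla\Phi)\mathbf e_a\big]=\mathbb E\big[\chi\|\mathbf u\|^2+\zeta\,\partial\chi\big]\le2 .$$
The inequality holds because $\zeta\,\partial\chi$ is bounded and vanishes when $\|\mathbf G\|_F^2\le2rN$.

Now substitute (7.8) into $\mathbf u^\top(\nabla\Phi)\mathbf e_a$.

- The first term gives $\zeta$.
- The second has $L^2$ norm at most $C\tau A_t(j-1)$, because $\mathbf J$ is tridiagonal and $(\mathbf Q-\mathbf I)\mathbf u/(C\tau)$ is admissible.
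- The third has $L^2$ norm at most $C\tau^2A_t(j-2)$, by the same argument with $\mathbf J^2$.
- The fourth is $O(1)$ on the event of Lemma 7.2, and $O(\sqrt N)$ wherever $\chi\ne0$. Multiplied by $\sqrt\chi$, it has $L^2$ norm $O(1)$.

By the Cauchy–Schwarz inequality, $m=(\mathbb E\chi\zeta^2)^{1/2}$ satisfies
$$m^2\le2+Cm\big(1+\tau A_t(j-1)+\tau^2A_t(j-2)\big).$$
Gaussian tails also give $\mathbb E(1-\chi)\zeta^2=o(1)$.

A general admissible vector has additional components along the $\mathbf u_i$ with $i<t$, each with coefficient at most 1 in magnitude. Since $a\ge a_i+p$, we obtain
$$A_t(j)\le C\big(1+\tau A_t(j-1)+\tau^2A_t(j-2)\big)+\sum_{i<t}A_i(p).$$
Induction on $t$, and on $j$ for each $t$, proves (7.7). The lemma follows from the case $j=p$, Chebyshev's inequality and Lemma 7.2. ∎

### 7.4 The Remaining Levels Stay Hidden

**Lemma 7.4.** *The probability of a hit is $o(1)$.*

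*Proof.* We have $\tau^{2p}N\asymp d^{1-(p+1)(1-\alpha)}$, and this exponent is less than $\gamma$. By Lemma 7.3, there is a fixed $\delta\in(0,\gamma)$ such that, with probability $1-o(1)$, at every column request,
$$\|\mathbf z_l\|^2\le nd^{-\delta}\quad\text{for all unopened }l.\tag{7.9}$$

We next control $\mathbf Z$. On the event (7.5), the coefficients in (7.3) satisfy $\|\mathbf c\|=O(\tau)$ and $\varrho^2=(1+o(1))d$. With probability $1-o(1)$, all entries of $\boldsymbol\theta$ at all steps are $O(\sqrt{\log d/d})$. Reading columns and opening levels only sets columns of $\mathbf Y$ to zero. By induction on the steps, all entries of $\mathbf Y$ are $O(\sqrt{\log d})$.

On $I$ we have $\mathbf Z=\mathbf Y+\sum_l\mathbf z_l\mathbf w_l^\top$, summed over unopened levels. Also $\|\mathbf w_l\|_\infty=O(\sqrt{\log d/n})$ with probability $1-o(1)$. Hence the columns of $\mathbf Z$ satisfy
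$$\max_{j\in I}\|\mathbf Z_j\|^2\le d^{\delta/4}.\tag{7.10}$$

At each step, consider the vectors supported on an unopened $S_l$ that are orthogonal to $\mathbf w_l$ and to the earlier rows of $\mathbf Y$. They form a subspace of $\mathcal N\cap\ker\mathbf Y$ of dimension at least $n-T$. With probability $1-o(1)$, the projection of $\varrho\boldsymbol\theta$ onto it has squared length at least $n/2$. Gram–Schmidt then gives $\det(\mathbf Y_{S_l}\mathbf Y_{S_l}^\top)\ge(n/2)^t$. The largest eigenvalue of this matrix is $O(n\log d)$, so
$$\mathbf Z_{S_l}\mathbf Z_{S_l}^\top=\mathbf Y_{S_l}\mathbf Y_{S_l}^\top+\mathbf z_l\mathbf z_l^\top\succeq nd^{-\delta/4}\mathbf I.\tag{7.11}$$
Call an $n$-subset $S\subset R_l\cap I$ *regular* if $\mathbf Z_S\mathbf Z_S^\top\succeq nd^{-\delta/4}\mathbf I$.

Fix a view satisfying (7.9) and (7.10), an unopened level $l$, and a requested column $i$. Let $S\ni i$ be regular. Form $S'$ by replacing $i$ with any $j\in(R_l\cap I)\setminus S$. In the semidefinite order, this changes $\mathbf Z_S\mathbf Z_S^\top$ by a factor within $1\pm d^{\delta/2}/n$. The quadratic form in (7.1) is at most $d^{-3\delta/4}$, so it changes by $O(d^{-\delta/4}/n)$. Thus $\phi_l(S')\ge\phi_l(S)/2$.

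Each $S'$ arises from at most $n$ pairs $(S,j)$. Summing over these pairs and applying Lemma 7.1(a) gives
$$\mathbb P(i\in S_l,\ S_l\text{ regular}\mid\text{view})\le\frac{2n}{|R_l\cap I|-n}=O(s^*/d).$$
There are $r$ levels and at most $2\sqrt d$ requests, and (7.9)–(7.11) fail with probability $o(1)$. A hit therefore has probability $o(1)+O(s^*/\sqrt d)=o(1)$. ∎

*Proof of Theorem 5.3.* Suppose there is no hit, and let $H=\bigcup_{l>pT}S_l$. None of the $\lfloor\sqrt d\rfloor$ largest entries of $\widehat{\boldsymbol\beta}$ lies in $H$, so $\|\widehat{\boldsymbol\beta}_H\|^2\le s^*\|\widehat{\boldsymbol\beta}\|^2/\lfloor\sqrt d\rfloor$. On the other hand,
$$\|\boldsymbol\beta^*_H\|^2=q^{2pT}\,\frac{1-q^{2(r-pT)}}{1-q^2}\ge(1-\eta)q^{2pT}\|\boldsymbol\beta^*\|^2 .$$
If $\|\widehat{\boldsymbol\beta}\|\ge2\|\boldsymbol\beta^*\|$, the claim is immediate. Otherwise the error is at least $(\sqrt{1-\eta}\,q^{pT}-o(1))\|\boldsymbol\beta^*\|$, which suffices. ∎

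### 7.5 Proof of Theorem 5.4

We have $\omega^2\asymp d^{\gamma-1+p(1-\alpha)}\log d\to0$, since $p<(1-\gamma)/(1-\alpha)$. Let $k=2L^Ts^*$ and
$$\mathbf M=\mathbf I-\prod_{i=1}^p(\mathbf I-\boldsymbol\Sigma/\lambda_i).$$
By the choice of nodes, the spectrum of $\mathbf M$ lies in $[1-\varepsilon_p,1+\varepsilon_p]$.

*The inner loop.* Run it at $\boldsymbol\beta=\boldsymbol\beta^*+\boldsymbol\Delta$. We show that, with probability $1-o(1)$, for all $k$-sparse $\boldsymbol\Delta$ and all $k$-sparse unit vectors $\mathbf v$,
$$|\langle\mathbf v,\mathbf h_p-\mathbf M\boldsymbol\Delta\rangle|\le C_L\,\omega(\|\boldsymbol\Delta\|+\sigma),\tag{7.12}$$
where $C_L$ may depend on $L$.

First fix $\boldsymbol\Delta$ and $\mathbf v$. Put $\mathbf r_i=\boldsymbol\Delta-\mathbf h_i$ and
$$\boldsymbol\xi_i=b^{-1}\mathbf X^{(i)\top}(\mathbf X^{(i)}\mathbf r_{i-1}-\boldsymbol\epsilon^{(i)})-\boldsymbol\Sigma\mathbf r_{i-1}.$$
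Then $\mathbf r_i=(\mathbf I-\boldsymbol\Sigma/\lambda_i)\mathbf r_{i-1}-\boldsymbol\xi_i/\lambda_i$, and batch $i$ is independent of $\mathbf r_{i-1}$.

Except with probability $Ce^{-cb}$, we have $\|\mathbf X^{(i)}\|\le3\sqrt d$ and $\|\mathbf X^{(i)}\mathbf r_{i-1}-\boldsymbol\epsilon^{(i)}\|\le2\sqrt b(\|\mathbf r_{i-1}\|+\sigma)$. Therefore
$$\|\mathbf r_i\|+\sigma\le C(d/N)^{i/2}(\|\boldsymbol\Delta\|+\sigma).$$
Unrolling the recursion expresses $\langle\mathbf v,\mathbf h_p-\mathbf M\boldsymbol\Delta\rangle$ as $\sum_i\langle\mathbf v_i,\boldsymbol\xi_i\rangle$, with deterministic $\mathbf v_i$ of bounded norm. Given the earlier batches, the $i$-th term is an average of $b$ independent centered products of Gaussians. For $1\le x\le b$, Bernstein's inequality bounds it by $C\sqrt{x/b}\,(\|\mathbf r_{i-1}\|+\sigma)$, except with probability $2e^{-x}$.

Take $x$ to be a large multiple of $k\log d$. The expression in (7.12) is affine in $\boldsymbol\Delta$. Apply the bound separately to its linear part ($\sigma=0$) and its constant part ($\boldsymbol\Delta=\mathbf 0$), on $1/4$-nets of the unit spheres of all $k$-element supports. These nets have at most $(9d)^k$ points in total, and a union bound proves (7.12).

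*The outer loop.* Let $D=D_T\cup\mathrm{supp}(\boldsymbol\beta^*)$ and $\boldsymbol\Delta_t=\boldsymbol\beta^{(t)}-\boldsymbol\beta^*$. Then $|D|\le k$ and $|D\setminus D_t|\le2s_t/L$. At iteration $t$, every entry of $\mathbf h_p$ outside $D_t$ is at most the $s_t$-th largest in magnitude. By (7.12) and $\|\mathbf M\|\le2$,
$$\|(\mathbf h_p)_{D\setminus D_t}\|\le\sqrt{2/L}\,\big(2\|\boldsymbol\Delta_{t-1}\|+C_L\omega(\|\boldsymbol\Delta_{t-1}\|+\sigma)\big).$$
Let $\mathbf M_{DD}$ be the principal submatrix of $\mathbf M$ on $D$. A second use of (7.12) gives
$$\big\|\boldsymbol\Delta_t-(\mathbf I-\mathbf M_{DD}/\mu_t)\boldsymbol\Delta_{t-1}\big\|\le(CL^{-1/2}+C_L\omega)\|\boldsymbol\Delta_{t-1}\|+C_L\omega\sigma,$$
where $C$ does not depend on $L$.

The spectrum of $\mathbf M_{DD}$ also lies in $[1-\varepsilon_p,1+\varepsilon_p]$. Since $\mathcal T_T\circ\mathcal T_p=\mathcal T_{pT}$,
$$\Big\|\prod_{t=1}^T(\mathbf I-\mathbf M_{DD}/\mu_t)\Big\|\le\frac1{\mathcal T_T(1/\varepsilon_p)}=\frac{2q^{pT}}{1+q^{2pT}} .$$
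Accumulating the errors over $T$ iterations yields
$$\|\boldsymbol\Delta_T\|\le\Big(\frac{2q^{pT}}{1+q^{2pT}}+CL^{-1/2}+C_L\omega\Big)\|\boldsymbol\beta^*\|+C_L\omega\sigma .$$
Choosing $L$ large and then $d$ large makes the bracket at most $2q^{pT}$. ∎

## 8 CONCLUSIONS

For Gaussian designs with unknown covariance, under Assumption 5.2 and away from the transition points, the optimal contraction of a Newton-type method is $q^p$ per step. A Neumann-type series of length $p$ attains it. Longer series, exact Newton directions and restricted Newton steps on up to $\sqrt d$ columns cannot improve it.

Our results leave open the exact rate at the transition points, a number of steps that grows with $d$, and sparsity of order $\sqrt d$ or more. They also do not cover methods that multiply $\mathbf X$ by arbitrary dense vectors.
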